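# Goal-Oriented Quantization: Exact Asymptotics for Locally Homogeneous Goals and Application to Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver has to minimize a goal function $f(x;g)$ from an $M$-valued description of a random parameter $g\in\mathbb R^p$. Under Gersho's hypothesis, Zou et al. bounded the high-resolution optimality loss by two eigenvalue integrals of order $M^{-2/p}$. This paper finds the exact limit of the rescaled loss without that hypothesis. We assume that the loss is locally equivalent to a positive homogeneous function whose degrees are fixed and whose shape may depend on $g$. The limit is given by a cell problem for the conditional law of this shape given the optimal decision, and it holds with a finite constant if and only if a tail condition is met. The result covers smooth goals on polyhedra when the Hessian is integrable and the optimal decisions form a bounded, regular set of dimension $k$. The scale is then $M^{-2/k}$. If the Hessian along that set is also nonsingular, quantizing the optimal decision alone attains the same limit exactly when the decision determines this Hessian up to a scalar. Applications are given to quadratic control, water-filling and peak-power scheduling.

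## I. Introduction

Classical source coding judges a description by how closely it reproduces the source. When the description only serves to take a decision, the natural criterion is the cost of that decision. A transmitter that allocates power over several bands, for example, has no use for the difference between two channels that call for the same allocation. Goal-oriented quantization (GOQ) studies such situations, which arise in limited-feedback links, networked control and load scheduling.

Zou, Zhang, Lasaulce, Saludjian and Poor [1] gave a high-resolution (HR) analysis of GOQ for a general goal. Their vector result [1, Prop. IV.1] assumes Gersho's hypothesis [2] and places the optimality loss (OL) between two multiples of $M^{-2/p}$. These involve the extreme eigenvalues of $\mathbf A=\mathbf J_\chi^{\mathrm T}\mathbf H_f\mathbf J_\chi$, where $\chi(g)$ is the optimal decision, $\mathbf J_\chi$ its Jacobian and $\mathbf H_f$ the Hessian of the goal. The two bounds differ in general, and the lower one vanishes when $\mathbf J_\chi$ has rank below $p$. Nonsmooth goals are left open there.

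Exact HR limits go back to Zador [3]–[5]. For a quadratic distortion whose matrix is a function of the point being quantized, the limit involves a determinant [6], [7]. This has been proved for Riemannian metrics by Gruber [8], and for Bregman divergences and continuous matrix fields by Boutoille and Pagès [9]. Di Marco and Iacobelli [10] treat the anisotropic dilations of Carnot groups. In all these theorems there is a single local distortion at each point.

In GOQ, many parameters share one optimal decision, and each has its own Hessian. A single codebook must serve all of them, while the encoder knows which one applies. This is a form of distortion side information, studied for long blocks in [11], [12]. Two works are closest to ours. Zheng, Duni and Rao [13] derive lower and upper HR estimates with encoder side information from Bennett-type approximations. Their estimates meet when the side information only rescales the distortion. Armstrong [14, Th. 2] proves an exact limit for the goal $|x+g|^2$ on a simplex, and shows that for this goal the encoder asymptotically needs only the optimal decision.

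The present paper adds three results.

- For locally homogeneous losses, Theorem IV.1 gives the exact limit, a necessary and sufficient tail condition, and the limiting codeword density. The local distortion may be random given the decision, asymmetric and nonsmooth.
- For smooth goals under the regularity conditions (S1)–(S2) below, Theorem IV.3 replaces the bounds of [1] by an equality. It allows noninjective decision functions and active constraints.
- If moreover the tangential Hessian is nonsingular, Theorem IV.4 characterizes when knowing the optimum is asymptotically enough. It also determines the local gain from knowing more, up to a factor depending only on the dimension.

Sec. II sets up the problem. Secs. III and IV treat the scalar and vector cases, Sec. V turns to resource allocation, and Sec. VI concludes. Proofs are in the appendices.

## II. Problem Formulation

The parameter $g$ has law $P$ on $\mathcal G\subset\mathbb R^p$, with density $\phi$ when one exists. Let $\mathcal X\subset\mathbb R^d$, $\chi(g)\in\arg\min_{x\in\mathcal X}f(x;g)$ and $\mathcal D=\chi(\mathcal G)$. These sets and all given maps are Borel, and $P$ is completed. We write $|B|$ for volume, $\#C$ for cardinality and $\mathcal H^k$ for Hausdorff measure.

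**Definition II.1.** Let $\ell(c,g)=f(c;g)-f(\chi(g);g)$. The OL of a quantizer $Q$ is $\mathbb E\,\ell(\chi(Q(g)),g)$. The least OL with $M$ representatives is
$$L_M=\inf_{C\subset\mathcal D,\ \#C\le M}\ \mathbb E\min_{c\in C}\ell(c,g).$$

This is the criterion of [1] with $\alpha_f=1$. The regions of $Q$ are arbitrary Borel sets.

**Definition II.2.** Fix $k\ge1$ and degrees $\kappa_1,\dots,\kappa_k>0$. Put
$$s=\sum_i\frac1{\kappa_i},\qquad r=\frac1s,\qquad\theta=\frac1{1+r},\qquad \mathbf D_t=\operatorname{diag}(t^{1/\kappa_i}),\qquad N(u)=\max_i|u_i|^{\kappa_i}.$$
A *gauge* is a continuous function $W$ on $\mathbb R^k$, positive off the origin, with $W(\mathbf D_tu)=tW(u)$ for $t>0$. The set $\mathcal W$ of gauges carries the norm $\|W\|=\max_{N=1}|W|$. We write $V(W)=|\{W\le1\}|$.

Examples are positive definite quadratic forms, powers of asymmetric norms, and $|u_1|+u_2^2$. When all $\kappa_i=2$, we have $r=2/k$ and identify a matrix $K$ with the gauge $u^{\mathrm T}Ku$.

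**Definition II.3.** For a finite measure $\pi$ on $\mathcal W$ with $\int\|W\|\,d\pi<\infty$, let
$$e_n(B,\pi)=\inf_{A\subset\mathbb R^k,\ \#A\le n}\iint_B\min_{a\in A}W(a-x)\,dx\,\pi(dW).$$
The *cell constant* of $\pi$ is $q(\pi)=\inf_{n\ge1}n^re_n([0,1]^k,\pi)$.

The point set is chosen before the gauge is drawn, and the nearest point afterwards. For the single gauge $|u|^2$ this is Zador's constant $q_k$, with $q_1=1/12$ and $q_2=5/(18\sqrt3)$ [5].

We use two assumptions. The first describes the loss near the optimum.

**(H1)** There are a set $\mathcal G_0\subset\mathcal G$, maps $\psi:\mathcal D\to\mathbb R^k$ and $\sigma:\mathbb R^k\to\mathcal D$, and gauges $W_g$ with the following property. Put $X=\psi(\chi(g))$. For almost every $g\in\mathcal G_0$ and every $\varepsilon\in(0,1)$ there is $\tau>0$ such that
$$\begin{aligned}\ell(c,g)&\ge\min\{(1-\varepsilon)W_g(\psi(c)-X),\ \tau\}&&\text{for all }c\in\mathcal D,\\ \ell(\sigma(X+u),g)&\le(1+\varepsilon)W_g(u)&&\text{if }N(u)\le\tau.\end{aligned}\tag{1}$$
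Let $h$ be the density of the absolutely continuous part of $P(X\in\cdot\,,\ g\in\mathcal G_0)$. Let $\pi_x$ be the law of $W_g$ given $X=x$ and $g\in\mathcal G_0$. We require $\int\|W\|\,d\pi_x<\infty$ for almost every $x$ with $h(x)>0$.

One may think of $\psi$ as coordinates on $\mathcal D$ and of $\sigma$ as their inverse. No continuity in $g$ is required. The second assumption controls the tails and the parameters outside $\mathcal G_0$. For codebooks $C_M\subset\mathcal D$ with $\#C_M\le M$, write $Z_M=M^r\min_{c\in C_M}\ell(c,g)$.

**(H2)** Some sequence of codebooks satisfies
$$\lim_{T\to\infty}\limsup_{M\to\infty}\mathbb E(Z_M-T)_+=0\qquad\text{and}\qquad\mathbb E[Z_M;\,g\notin\mathcal G_0]\to0.$$

These codebooks need not be close to optimal. Simple grids suffice in all our examples. Throughout, $\|F\|_\theta=(\int F^\theta)^{1/\theta}$.

## III. Scalar GOQ in the High-Resolution Regime

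Let $k=1$, with $p$ arbitrary. The gauges are $W_g(u)=a_+(g)u_+^\kappa+a_-(g)u_-^\kappa$, and the limit has a closed form.

**Proposition III.1.** *Assume (H1) and (H2) with $k=1$, and put*
$$w(x)=h(x)\,\mathbb E\Big[\big(a_+^{-1/\kappa}+a_-^{-1/\kappa}\big)^{-\kappa}\ \Big|\ X=x,\ g\in\mathcal G_0\Big].$$
*Then*
$$\lim_{M\to\infty}M^\kappa L_M=\frac1{\kappa+1}\Big(\int w^{1/(\kappa+1)}\Big)^{\kappa+1}.$$
*If this limit is positive, asymptotically optimal codebooks have limiting density proportional to $w^{1/(\kappa+1)}$ in the coordinate $\psi$.*

*Proof.* This is the case $k=1$ of Theorem IV.1 and Proposition IV.2 below. ∎

*Example.* Let $f(x;g)=(x-g^2)^2$ with $g$ uniform on $[-1,1]$. Then $h(x)=1/(2\sqrt x)$ on $(0,1)$, and $M^2L_M\to9/125$. The density of [1, Prop. III.1] describes quantizers whose regions are intervals, and it gives $36/125$. Placing $g$ and $-g$ in the same region saves a factor of four.

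## IV. Vector GOQ: Exact High-Resolution Analysis

### A. The limit

**Theorem IV.1.** *Assume (H1). Let $\Phi(x)=h(x)q(\pi_x)$ and $\Lambda=\|\Phi\|_\theta\in[0,\infty]$.*

1. *One has $\liminf_M M^rL_M\ge\Lambda$.*
2. *The statement "$\Lambda<\infty$ and $M^rL_M\to\Lambda$" holds if and only if (H2) holds.*
3. *If $0<\Lambda<\infty$ and the codebooks $C_M$ satisfy $\mathbb EZ_M\to\Lambda$, then $M^{-1}\sum_{c\in C_M}\delta_{\psi(c)}$ converges weakly to the law with density $\Phi^\theta/\int\Phi^\theta$.*

*Proof.* See Appendix B. ∎

The cell constant is defined variationally. The ball and random-coding bounds of Zador [3] extend to it as follows.

**Proposition IV.2.** *For every $\pi$ as in Definition II.3,*
$$\frac1{1+r}\int V(W)^{-r}d\pi\ \le\ q(\pi)\ \le\ \Gamma(1+r)\int V(W)^{-r}d\pi.$$
*The left inequality is an equality when $k=1$.*

*Proof.* See Appendix A. ∎

Thus $\Lambda$ is explicit up to the factor $\Gamma(2+r)$, however anisotropic the gauges are. Under (H2) and $\Lambda>0$, a small target loss $\varepsilon$ requires $M\sim(\Lambda/\varepsilon)^s$. If $s\ge1$, log-convexity gives $\Gamma(2+r)\le2^r$. The bounds then locate $\log_2M$ asymptotically within one bit in total.

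### B. Smooth goals with polyhedral constraints

An *open face* of a polyhedron is the relative interior of one of its faces, the polyhedron itself included.

**(S1)** The set $\mathcal X$ is a closed convex polyhedron, possibly $\mathbb R^d$, and $\mathcal D$ is bounded. For each $g$, the function $f(\cdot;g)$ is $C^2$ near $\mathcal X$ and $\chi(g)$ is its only minimizer on $\mathcal X$. The variable $\Theta(g)=\sup_{x\in\operatorname{conv}\mathcal D}\|\mathbf H_f(x;g)\|$ is integrable.

**(S2)** The set $\mathcal D$ can be covered by $O(\varepsilon^{-k})$ balls of radius $\varepsilon$. Almost surely $\chi(g)\in U\cup U'$, where $U,U'\subset\mathcal D$ are as follows. The set $U$ is a $k$-dimensional $C^1$ submanifold, relatively open in $\mathcal D$, and each of its components lies in one open face of $\mathcal X$. The set $U'$ can be covered by $o(\varepsilon^{-k})$ balls of radius $\varepsilon$.

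For $\chi(g)\in U$, let $K(g)$ be the restriction of $\mathbf H_f(\chi(g);g)$ to the tangent space of $U$, written in a Borel orthonormal frame on $U$. Put $\mathcal G_0=\{g:\chi(g)\in U,\ \det K(g)>0\}$. Here $h$ denotes the $\mathcal H^k$-density of the absolutely continuous part of $P(\chi(g)\in\cdot\,,\ g\in\mathcal G_0)$. The measure $\pi_x$ is the law of $K(g)$ given $\chi(g)=x$ and $g\in\mathcal G_0$.

**Theorem IV.3.** *Under (S1) and (S2),*
$$\lim_{M\to\infty}M^{2/k}L_M=\Lambda=\frac12\Big(\int_U\big[h(x)\,q(\pi_x)\big]^{\frac k{k+2}}\,d\mathcal H^k(x)\Big)^{\frac{k+2}k}<\infty.\tag{2}$$

*Proof.* See Appendix C. ∎

To compare with [1], suppose first that $\mathcal X=\mathbb R^d$, that $g$ has a density, and that $\mathcal G$ is compact with null boundary. Suppose also that $\chi$ is an injective $C^1$ immersion near $\mathcal G$. Then $k=p$, each $\pi_x$ is a point mass, and a change of variables turns (2) into the classical determinant form
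$$\Lambda=\frac{q_p}2\,\big\|\phi\,(\det\mathbf A)^{1/p}\big\|_{p/(p+2)}.$$
The bounds of [1] replace $(\det\mathbf A)^{1/p}$ by the extreme eigenvalues, and $q_p$ by its value under Gersho's hypothesis.

Suppose instead that $k<p$. Then (2) gives $L_M=o(M^{-2/p})$, so the upper bound of [1] has the wrong order. In this case $\pi_x$ is in general a true mixture, which the theorems of [8]–[10] do not cover.

### C. When is the optimal decision enough?

Let $L_M^\circ$ be the least OL among quantizers that depend on $g$ only through $\chi(g)$. Define
$$\bar K_x=\int K\,d\pi_x,\qquad\Delta_x=1-\frac{\int(\det K)^{1/k}d\pi_x}{(\det\bar K_x)^{1/k}}.$$
We have $0\le\Delta_x<1$, and $\Delta_x=0$ exactly when $\pi_x$ is carried by the multiples of $\bar K_x$. This follows from the arithmetic–geometric mean inequality for the eigenvalues of $\bar K_x^{-1/2}K\bar K_x^{-1/2}$.

**Theorem IV.4.** *Assume (S1), (S2), and $\det K(g)>0$ for almost every $g$ with $\chi(g)\in U$. Then $M^{2/k}L_M^\circ$ converges to the finite number $\Lambda^\circ$ obtained from (2) by replacing $q(\pi_x)$ with $q_k(\det\bar K_x)^{1/k}$. There is $c_k>0$, depending only on $k$, such that*
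$$1-\Delta_x\ \le\ \frac{q(\pi_x)}{q_k(\det\bar K_x)^{1/k}}\ \le\ \min\Big\{1-c_k\Delta_x,\ \ \Gamma\big(2+\tfrac2k\big)(1-\Delta_x)\Big\}.\tag{3}$$
*In particular, $\Lambda=\Lambda^\circ$ if and only if $\Delta_x=0$ for $\mathcal H^k$-almost every $x$ with $h(x)>0$.*

*Proof.* See Appendix D. ∎

The two determinant expressions correspond to the estimates of [13]. The bound $1-c_k\Delta_x$ shows that the larger one is never attained when the shape of the Hessian varies. The last bound in (3) shows that it can be off by an arbitrarily large factor.

*Example.* The lower bound in (3) can be attained by a nontrivial mixture. Let $k=2$, and let $K$ take the two values $\left(\begin{smallmatrix}1&\pm1/2\\ \pm1/2&1\end{smallmatrix}\right)$ with equal probability. The lattice $\mathbb Z^2$ is hexagonal for both forms, so $q(\pi)=\frac{\sqrt3}2q_2=\frac5{36}$. Here $\bar K=\mathbf I$, and an encoder that ignores the sign obtains only $q_2$.

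## V. Application to Resource Allocation

### A. A quadratic control goal

The quadratic goal of [1, Sec. V-B] has independent unit exponential parameters $g_1,g_2$. With $X=g_1g_2$, its optimal decision is $(X,X^2/2)$. For $\psi(c)=c_1$, a direct computation gives
$$\ell(c,g)=2(1-b+b^2)u^2,\qquad u=c_1-X,\quad b=X+u/2.$$
Since $1-b+b^2\ge3/4$, (H1) holds with $W_g(u)=2(1-X+X^2)u^2$.

Take the codewords with $c_1/(1+c_1)\in\{0,1/M,\dots,(M-1)/M\}$ and round downwards. Then $Z_M\le2(1+X^2)(1+X)^4$, so (H2) holds. The density of $X$ is $2\mathrm K_0(2\sqrt x)$, where $\mathrm K_0$ is the modified Bessel function. Hence
$$\lim_{M\to\infty}M^2L_M=\frac13\Big(\int_0^\infty\big[(1-x+x^2)\,\mathrm K_0(2\sqrt x)\big]^{1/3}dx\Big)^3.$$
For this goal, [1, Prop. IV.1] gives the lower bound zero and an upper bound of order $M^{-1}$.

### B. Spectral efficiency

Let $f(x;g)=-\sum_{i=1}^S\log(1+x_ig_i)$ on $\{x\ge0,\ \sum x_i\le P_{\max}\}$, with $S\ge2$. Assume that $g$ has a density on $\mathcal G=(0,\infty)^S$ and that $\mathbb E|g|^2<\infty$. Then $\mathcal D$ is the simplex $\sum x_i=P_{\max}$. Conditions (S1) and (S2) hold with $k=S-1$, $U$ its relative interior and $U'$ its boundary.

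On $U$ we have $1/g_i=\omega-x_i$, where $\omega$ is the water level, and the Hessian is $\omega^{-2}\mathbf I$. Changing variables from $g$ to $(\omega,x)$ gives
$$\Lambda=\Lambda^\circ=\frac{q_{S-1}}2\Big(\int_Uw^{\frac{S-1}{S+1}}d\mathcal H^{S-1}\Big)^{\frac{S+1}{S-1}},\qquad w(x)=\sqrt S\int_{\max_ix_i}^\infty\frac{\phi\big((1/(\omega-x_i))_i\big)}{\omega^2\prod_i(\omega-x_i)^2}\,d\omega.$$
The limit is fully explicit for two or three bands.

Now add random weights, so that $f=-\sum_i\alpha_i\log(1+x_ig_i)$. Assume that $(\alpha,g)$ has a positive density on $(0,\infty)^{2S}$ and that $\mathbb E\sum_i\alpha_ig_i^2<\infty$. On $U$ we have $1/g_i=\alpha_i\omega-x_i$, and the Hessian is $\omega^{-2}\operatorname{diag}(1/\alpha_i)$. The map $(\alpha,\omega,x)\mapsto(\alpha,g)$ is a diffeomorphism onto $\chi^{-1}(U)$, so $\alpha$ has a conditional density given $x$.

The restriction of a diagonal form to $\{\sum u_i=0\}$ determines all pairwise sums of its entries. For $S\ge3$ it therefore determines the entries, and $\Delta_x>0$. Thus $\Lambda<\Lambda^\circ$: with random weights and at least three bands, quantizing the optimal power vector is strictly suboptimal in the HR limit.

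### C. Peak-power scheduling

Let $f(x;g)=\|x+g\|_\infty$ on $\{x\ge0,\ \sum x_i\ge E_0\}$, with $E_0>0$, $d\ge2$ and $\mathcal G=[0,\infty)^d$. Choose the minimizer $\chi_i=(\omega-g_i)_+$ with $\sum\chi_i=E_0$, so that $\mathcal D$ is a simplex. Let $\psi$ drop the last coordinate, and let $\mathcal G_0=\{g:\chi_i(g)>0\text{ for all }i\}$.

On $\mathcal G_0$ we have $\ell(c,g)=\max_i(c_i-\chi_i)$. So (H1) holds with all $\kappa_i=1$ and
$$W(u)=\max\Big(u_1,\dots,u_{d-1},-\sum_iu_i\Big),\qquad V(W)=\frac{d^{d-1}}{(d-1)!}.$$
For every $g$ we have $\ell(c,g)\le\|c-\chi(g)\|_\infty$. A grid on $\mathcal D$ together with a finer grid on its boundary gives (H2). Therefore
$$\lim_{M\to\infty}M^{1/(d-1)}L_M=q(\delta_W)\,\|h\|_{(d-1)/d}.$$
The exponent is half that of a smooth goal on the same simplex.

## VI. Conclusion

For locally homogeneous losses that satisfy the tail condition, the HR optimality loss is determined by the law of the optimal decision and the conditional law of the local gauge. Several questions remain. The cell constant has no known closed form in general, even for $|u|^2$ with $k\ge3$, and no rate of convergence is given here. Assumption (H1) excludes kinks whose direction varies among parameters with the same decision when the degrees are unequal. Finally, as in [1], codewords are optimal decisions for some parameter. Allowing other feasible decisions may change the constant.

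## Appendix A: Proof of Proposition IV.2

We first record the basic properties of $q$. Note that $W\le\|W\|N$. The lattice $\mathbf D_t\mathbb Z^k$ has $t^{-s}$ points per unit volume, and each $x$ has a lattice point $a$ with $N(a-x)\le t$.

**Lemma A.1.**

(a) *For every parallelepiped $B$, $\ \lim_nn^re_n(B,\pi)=\inf_nn^re_n(B,\pi)=|B|^{1+r}q(\pi)$.*

(b) *The function $q$ is monotone and positively homogeneous in $\pi$, and*
$$|q(\pi)^\theta-q(\pi')^\theta|\le\Big(\int\|W\|\,d|\pi-\pi'|\Big)^\theta.$$

(c) *Let all $\kappa_i$ be equal and let $R$ be an invertible matrix. Replacing every $W$ by $W(R\,\cdot)$ multiplies $q$ by $|\det R|^r$.*

*Proof.* (a) Let $B,B'$ be parallelepipeds and fix $m$. As $t\to0$, the set $B$ is covered by $n_t\sim|B|/(t^s|B'|)$ translates of $\mathbf D_tB'$. Placing $m$ points for each translate gives $e_{mn_t}(B,\pi)\le n_tt^{1+s}e_m(B',\pi)$. Since $s(1+r)=1+s$ and $e_n$ is nonincreasing in $n$,
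$$\limsup_n\frac{n^re_n(B,\pi)}{|B|^{1+r}}\le\frac{m^re_m(B',\pi)}{|B'|^{1+r}}.$$
This holds for all $B,B'$ and $m$, which proves (a).

(b) Monotonicity and homogeneity are immediate. Splitting the points in proportions $\lambda$ and $1-\lambda$ and using (a) gives
$$q(\pi+\pi')\le\lambda^{-r}q(\pi)+(1-\lambda)^{-r}q(\pi').$$
Optimizing over $\lambda$ shows that $q^\theta$ is subadditive. A single point at the origin gives $q(\pi)\le\int\|W\|\,d\pi$. Now use $\pi\le\pi'+|\pi-\pi'|$ and the symmetric inequality.

(c) Change variables and apply (a) to $R[0,1]^k$. ∎

In Definition II.3 it suffices to use rational points, so $x\mapsto q(\pi_x)$ is measurable.

*Lower bound.* For any $n$ points, the set where $\min_aW(a-x)\le t$ has volume at most $nV(W)t^s$. Hence
$$\int_{[0,1]^k}\min_aW(a-x)\,dx\ge\int_0^\infty(1-nV(W)t^s)_+\,dt=\frac{(nV(W))^{-r}}{1+r}.$$
Integrate against $\pi$.

*Upper bound.* Take $n$ independent uniform points in the cube. Add a grid of $(\eta+o(1))n$ points, so that $Y=n^r\min_aW(a-x)\le\eta^{-r}\|W\|$ on the cube. For an interior point $x$, a fixed $t$ and large $n$,
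$$\Pr(Y>t)\le(1-V(W)t^s/n)^n\le e^{-V(W)t^s}.$$
The bound on $Y$ permits the reverse Fatou lemma, which gives $q(\pi)\le(1+\eta)^r\Gamma(1+r)\int V^{-r}d\pi$. Let $\eta\to0$.

*The case $k=1$.* Here $V=a_+^{-1/\kappa}+a_-^{-1/\kappa}$ and $r=\kappa$. A gap of length $l$ between consecutive points costs
$$\int_0^l\min\{a_-x^\kappa,\ a_+(l-x)^\kappa\}\,dx=\frac{l^{1+\kappa}V^{-\kappa}}{1+\kappa}.$$
Equally spaced points therefore attain the lower bound asymptotically, for all gauges at once. ∎

## Appendix B: Proof of Theorem IV.1

The localization to cubes, the auxiliary grid and the treatment of singular measures follow the classical scheme [4], [5]. Arguing through the limiting point density is as in [15]. The additional task is to keep the whole law of the gauge in each cube. The proof uses only that $\ell$ is a Borel function with values in $[0,\infty]$ satisfying the stated assumptions.

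### 1) Reduction to finitely many gauges

Fix $\varepsilon\in(0,1)$. By separability there are gauges $W_j$ and a countable Borel partition $(\mathcal W_j)$ of $\mathcal W$ such that
$$(1-\varepsilon)W_j\le W\le(1+\varepsilon)W_j\qquad\text{for }W\in\mathcal W_j.$$

Let $\Omega_J=[-J,J)^k$. Let $E_J$ be the set of $g\in\mathcal G_0$ such that $W_g\in\bigcup_{j\le J}\mathcal W_j$, $X\in\Omega_J$, and (1) holds with $\tau=1/J$. The last condition defines the complement of a projection of a Borel set, so $E_J$ is $P$-measurable. The sets $E_J$ increase to $\mathcal G_0$ up to a null set.

For $j\le J$, let $\mu_j=P(X\in\cdot\,,\ E_J,\ W_g\in\mathcal W_j)$, and let $h_j$ be the density of its absolutely continuous part. Put
$$\Phi_J(x)=q\Big(\sum_{j\le J}h_j(x)\,\delta_{W_j}\Big).$$
As $J\to\infty$, $h_j(x)$ increases to $h(x)\pi_x(\mathcal W_j)$ almost everywhere. Moreover $\sum_j\|W_j\|\pi_x(\mathcal W_j)<\infty$ by (H1). Lemma A.1(b) and the choice of the $W_j$ give
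$$\Phi_J\uparrow\Phi_\infty,\qquad\frac\Phi{1+\varepsilon}\le\Phi_\infty\le\frac\Phi{1-\varepsilon}\quad\text{a.e.}\tag{4}$$

Partition $\Omega_J$ into dyadic cubes $B$ of side $2^{-n}$. Let $h_{j,n}$ be the average of $h_j$ on each cube, and define $\Phi_{J,n}$ from the $h_{j,n}$ in the same way. As $n\to\infty$,
$$\gamma_n:=\sum_j\|h_j-h_{j,n}\|_{L^1}\to0,$$
and $h_{j,n}\to h_j$ almost everywhere. By Lemma A.1(b), $\Phi_{J,n}\to\Phi_J$ almost everywhere. By the same lemma and Jensen's inequality on $\Omega_J$, $\|\Phi_{J,n}\|_\theta\to\|\Phi_J\|_\theta$.

### 2) Lower bound

Let $C_M$ be any codebooks. Pass to a subsequence along which $M^{-1}\sum_{c\in C_M}\delta_{\psi(c)}$ converges vaguely to a measure $\nu$. Its mass is at most one. Let $\rho$ be the density of its absolutely continuous part.

Fix $\eta>0$ and put
$$A_M=\psi(C_M)\cup\mathbf D_{(\eta M)^{-r}}\mathbb Z^k,\qquad Y_j(x)=M^r\min_{a\in A_M}W_j(a-x).$$
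The grid gives $Y_j\le T_0:=\eta^{-r}\max_{j\le J}\|W_j\|$. Let $T\ge T_0$ and $M^r\ge JT_0$. By (1), $\min(Z_M,T)\ge(1-\varepsilon)^2Y_j(X)$ on $E_J\cap\{W_g\in\mathcal W_j\}$. Therefore
$$\mathbb E[\min(Z_M,T);\mathcal G_0]\ge(1-\varepsilon)^2\Big(\sum_j\int Y_jh_{j,n}-T_0\gamma_n\Big).$$

Since $Y_j\le T_0$ and the finitely many $W_j$ are bounded below by a positive multiple of $N$, a minimizing point $a$ satisfies $N(a-x)=O(M^{-r})$, uniformly in $x$ and $j$. A cube $B$ thus uses only points in a shrinking neighborhood of $\bar B$. There are at most $(\nu(\bar B)+\eta|B|+o(1))M$ of them. Lemma A.1(a) gives
$$\liminf_M\sum_j\int_BY_jh_{j,n}\ge\int_B\Phi_{J,n}\Big(\frac{\nu(\bar B)}{|B|}+\eta\Big)^{-r}.$$

By the differentiation theorem for measures, $\nu(\bar B)/|B|\to\rho(x)$ for almost every $x$ as the cube containing $x$ shrinks. Sum over $B$, let $n\to\infty$ and apply Fatou's lemma. Along the subsequence,
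$$\liminf_M\mathbb E[\min(Z_M,T);\mathcal G_0]\ge(1-\varepsilon)^2\int_{\Omega_J}\Phi_J\,(\rho+\eta)^{-r}.\tag{5}$$

Since $r\theta=1-\theta$, Hölder's inequality bounds the last integral below by $\|\Phi_J\|_\theta(1+\eta|\Omega_J|)^{-r}$. Neither this bound nor $T_0$ depends on the subsequence. Let $T\to\infty$, then $\eta\to0$, then $J\to\infty$, and finally $\varepsilon\to0$. By (4), the full sequence satisfies
$$\lim_{T\to\infty}\liminf_M\mathbb E[\min(Z_M,T);\mathcal G_0]\ge\Lambda.\tag{6}$$
This proves part 1.

### 3) Upper bound

Assume (H2), and call its codebooks $\tilde C_M$. They give $\limsup M^rL_M<\infty$, so $\Lambda<\infty$ by part 1. Fix $\varepsilon,J,n$ and $\eta,\zeta>0$. Build $A_M\subset\mathbb R^k$ from three sets.

*First,* take a grid of $(\eta+o(1))M$ points such that $\min_aN(a-x)\le(|\Omega_J|/\eta)^rM^{-r}$ on $\Omega_J$. Define $Y_j$ from $A_M$ as before. Then on $\Omega_J$,
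$$Y_j\le T_1:=(|\Omega_J|/\eta)^r\max_{j\le J}\|W_j\|.$$

*Second,* choose a compact null set $\Sigma\subset\Omega_J$ outside which the singular parts of the $\mu_j$ have total mass at most $\zeta$. Only $o(M)$ cells of the lattice $\mathbf D_{\zeta M^{-r}}\mathbb Z^k$ meet $\Sigma$, since their total volume tends to zero. Put one point in each. The singular parts then contribute at most $\zeta(T_1+\max_j\|W_j\|)$ to $\sum_j\int Y_j\,d\mu_j$.

*Third,* consider each cube $B$ on which $\Phi_{J,n}>0$. Give it $\lfloor M\int_B\Phi_{J,n}^\theta/\int\Phi_{J,n}^\theta\rfloor$ points that are asymptotically optimal for the measure $\sum_jh_{j,n}\delta_{W_j}$ on $B$. On the other cubes all $h_{j,n}$ vanish, by Proposition IV.2. Lemma A.1(a) gives
$$\limsup_M\sum_j\int Y_jh_{j,n}\le\|\Phi_{J,n}\|_\theta.$$
Replacing $h_{j,n}$ by $h_j$ adds at most $T_1\gamma_n$.

Use the codebook $\sigma(A_M)\cup\tilde C_{\lfloor\eta M\rfloor}$. For large $M$ it has at most $(1+3\eta)M$ points. On $E_J$, a point minimizing $W_j(a-X)$ satisfies $N(a-X)\le1/J$ for large $M$, uniformly in $g$. By (1), $M^r$ times the loss is then at most $(1+\varepsilon)^2Y_j(X)$.

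Off $E_J$ we use $\tilde C_{\lfloor\eta M\rfloor}$. Its rescaled contribution has upper limit at most $\eta^{-r}\varrho_J$, where
$$\varrho_J=\limsup_M\mathbb E[\tilde Z_M;\,g\notin E_J]\le T\,P(\mathcal G_0\setminus E_J)+\limsup_M\mathbb E(\tilde Z_M-T)_+$$
for every $T$. By (H2), $\varrho_J\to0$ as $J\to\infty$.

Let $n\to\infty$ and $\zeta\to0$. Since $L_M$ is nonincreasing,
$$\limsup_MM^rL_M\le(1+3\eta)^r\big[(1+\varepsilon)^2\|\Phi_J\|_\theta+\eta^{-r}\varrho_J\big].$$
Let $J\to\infty$, and then $\eta,\varepsilon\to0$. By (4), $M^rL_M\to\Lambda$.

### 4) Necessity of (H2) and the codeword density

Suppose that $\mathbb EZ_M\to\Lambda<\infty$. We have
$$\mathbb EZ_M-\mathbb E[\min(Z_M,T);\mathcal G_0]=\mathbb E[(Z_M-T)_+;\mathcal G_0]+\mathbb E[Z_M;\,g\notin\mathcal G_0].$$
By (6), the upper limit in $M$ of the left side tends to zero as $T\to\infty$. This gives (H2) and completes part 2.

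Now let $\Lambda>0$. For every vague limit $\nu$, (5) and monotone convergence give $\int_{\{\Phi>0\}}\Phi\rho^{-r}\le\Lambda$. Therefore
$$\Lambda^\theta=\int\Phi^\theta\le\Big(\int_{\{\Phi>0\}}\Phi\rho^{-r}\Big)^\theta\Big(\int_{\{\Phi>0\}}\rho\Big)^{1-\theta}\le\Lambda^\theta.$$
Equality in Hölder's inequality forces $\rho=\Phi^\theta/\int\Phi^\theta$. This density has mass one, so $\nu=\rho\,dx$ and the convergence is weak. ∎

## Appendix C: Proof of Theorem IV.3

Let $x=\chi(g)$ lie in the open face $F$. By minimality, the gradient of $f(\cdot;g)$ at $x$ is orthogonal to the directions of $F$. Taylor's formula gives, for $c\in\mathcal D\cap F$,
$$\ell(c,g)\le\tfrac12\Theta(g)|c-x|^2,\qquad\ell(c,g)=\tfrac12(c-x)^{\mathrm T}\mathbf H_f(x;g)(c-x)+o(|c-x|^2).\tag{7}$$
Since $\bar{\mathcal D}\subset\mathcal X$ is compact and the minimizer is unique,
$$\inf\{\ell(c,g):c\in\mathcal D,\ |c-x|\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0.\tag{8}$$
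The rest of the proof uses only (7), (8), (S2) and the integrability of $\Theta$.

*Verification of (H1).* Cover $U$ by countably many open balls $B_i$. Choose them so that $\mathcal D\cap B_i$ lies in a connected chart domain of $U$ with bounded image, and $P(\chi(g)\in\partial B_i)=0$. The sets
$$U_i=\mathcal D\cap\Big(B_i\setminus\bigcup_{j<i}\bar B_j\Big)$$
are disjoint and relatively open, and they cover $U$ up to a set of probability zero.

Translate the charts so that their images are disjoint. Let $\psi$ be the $i$th chart on $U_i$ and $\sigma$ its inverse on $\psi(U_i)$. Extend both maps by constants. For $\chi(g)\in U_i$, let $R$ be the differential of $\sigma$ at $X$, written in the orthonormal tangent frame. By (7),
$$\ell(\sigma(X+u),g)=W_g(u)+o(|u|^2),\qquad W_g(u)=\tfrac12u^{\mathrm T}R^{\mathrm T}K(g)Ru.$$
On $\mathcal G_0$ this form is positive definite. That gives the second inequality in (1), and the first one for $c$ near $\chi(g)$. For the other $c$, use (8). The conditional integrability in (H1) follows from $\|K(g)\|\le\Theta(g)$.

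*Verification of (H2).* As in [14], we place codewords on each face separately. For each of the finitely many open faces $F$, take a net of $\mathcal D\cap F$ of mesh $O(M^{-1/k})$ and a net of $U'\cap F$ of mesh $o(M^{-1/k})$, each contained in the set it covers. By (S2), $M/2$ points suffice in total for large $M$. By (7), $Z_M\le b\,\Theta$ for a constant $b$, and $Z_M\le o(1)\Theta$ when $\chi(g)\in U'$.

It remains to treat those $g$ with $\chi(g)\in U$ and $K(g)$ singular. Add $\lfloor M/2\rfloor$ points $\sigma(\xi_i)$, where the $\xi_i$ are independent standard Gaussian vectors with density $\varphi$. For such a $g$ and any $\varepsilon>0$, the loss $\ell(\sigma(X+u),g)$ is at most $W^\varepsilon(u)=W_g(u)+\varepsilon|u|^2$ for small $u$. Hence
$$\limsup_M\Pr(Z_M>t\mid g)\le\exp\big(-\tfrac12\varphi(X)V(W^\varepsilon)t^s\big).$$
As $\varepsilon\to0$, $V(W^\varepsilon)\to\infty$, so $Z_M\to0$ in probability for each such $g$. Since $Z_M\le b\,\Theta$, the mean of $Z_M$ over these $g$ and over the random points tends to zero. Suitable realizations of the points give (H2).

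*The constant.* In the chart, the density is $h|\det R|$. By Lemma A.1(c), the cell constant is $\frac12|\det R|^{2/k}q(\pi_x)$. Since $(1+2/k)\theta=1$ and $d\mathcal H^k=|\det R|\,dX$, Theorem IV.1 gives (2). ∎

## Appendix D: Proof of Theorem IV.4

### 1) The limit of $L_M^\circ$

As usual in indirect source coding, an encoder that sees only $x=\chi(g)$ faces the loss $\bar\ell(c,x)=\mathbb E[\ell(c,g)\mid\chi(g)=x]$. For almost every $x$, this loss satisfies (7) with $\Theta$ and $\mathbf H_f$ replaced by their conditional means, by dominated convergence. It satisfies (8) because the conditional mean of a positive variable is positive.

Appendix C therefore applies with $\pi_x$ replaced by $\delta_{\bar K_x}$. By Lemma A.1(c), $q(\delta_{\bar K_x})=q_k(\det\bar K_x)^{1/k}$.

### 2) Two of the bounds in (3)

Drop the index $x$. By Lemma A.1(c) we may assume $\bar K=\mathbf I$. Let $V_k$ be the volume of the unit ball. Allowing a separate point set for each $K$ gives
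$$q(\pi)\ge\int q(\delta_K)\,d\pi=q_k(1-\Delta).$$
Since $V(K)=V_k(\det K)^{-1/2}$, two uses of Proposition IV.2 give
$$q(\pi)\le\Gamma(1+r)V_k^{-r}(1-\Delta)\le\Gamma(2+r)\,q_k(1-\Delta).$$

If $k=1$, then $\Delta=0$ and $q(\pi)=q_1$. For $k\ge2$ it remains to show that $q(\pi)\le q_k(1-c_k\Delta)$. We rotate a good Euclidean codebook at random and let the encoder switch codewords near Voronoi facets. Below, $R_\pm$, $\beta$ and the $b_i$ are positive constants depending only on $k$.

### 3) A regular Euclidean codebook

Let $L$ be a large integer. Among nonempty $L\mathbb Z^k$-periodic sets, choose $C$ to minimize
$$\mathcal E(C)=\int_{[0,L)^k}\operatorname{dist}(x,C)^2dx+rq_k\,\#(C\cap[0,L)^k).$$
A minimizer exists by compactness of the torus, because the penalty bounds the number of points. Comparison with a set of $L^k$ points and Lemma A.1(a) give
$$L^{-k}\mathcal E(C)\le(1+r)q_k+o(1)\qquad(L\to\infty).\tag{9}$$

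The set $C$ is uniformly dense and uniformly separated. This property is known for optimal quantizers [8], and the penalty gives a short proof.

Let $R_0=\max_x\operatorname{dist}(x,C)\le\sqrt kL/2$. Adding a farthest point and its translates lowers the squared distance by at least $R_0^2/2$ on a ball of radius $R_0/(4\sqrt k)$. This ball embeds in the torus. Minimality gives
$$\tfrac12R_0^2\,V_k\big(R_0/(4\sqrt k)\big)^k\le rq_k,$$
so $R_0\le R_+$.

Take $L>R_+$. Suppose two points of $C$ are at distance $l\le R_+$. Deleting one of them and its translates raises the integral by at most $3R_+l\cdot V_kR_+^k$. By minimality this is at least $rq_k$. So distinct points of $C$ are at least $R_-$ apart.

Let $\rho$ be the number of points of $C$ per unit volume. Then $\rho\ge1/(V_kR_+^k)$. For an orthogonal matrix $O$, write $K^O=O^{\mathrm T}KO$. We claim that for every $O$,
$$\int L^{-k}\int_{[0,L)^k}\min_{c\in C}(c-x)^{\mathrm T}K^O(c-x)\,dx\,d\pi\ \ge\ q(\pi)\rho^{-r}.\tag{10}$$
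To see this, apply Lemma A.1(a) and (c) to the cube $[0,jL)^k$ and the points of $C$ in it. For each $K$, the mean cost over this cube tends to the periodic mean as $j\to\infty$, since only a boundary layer of bounded width is affected. The mean cost is at most $kL^2\|K\|$, so dominated convergence gives (10).

### 4) The gain near a facet

Let $c(x)$ be the Euclidean nearest point of $C$, and define
$$G(x,K)=(c(x)-x)^{\mathrm T}K(c(x)-x)-\min_{c\in C}(c-x)^{\mathrm T}K(c-x)\ \ge0.$$

Consider any Voronoi cell, and translate its codeword to the origin. The cell contains the ball of radius $R_-/2$, lies in the ball of radius $R_+$, and has at most $(1+4R_+/R_-)^k$ facets. It is the union of the cones over its facets, so some facet $F$ has $(k-1)$-dimensional area at least $b_1$. This facet bisects $0$ and a neighbor $v\in C$ with $R_-\le|v|\le2R_+$.

Since $k\ge2$, we can choose $\beta$ so that $F'=\{y\in F:|2y-v|\ge\beta\}$ has area at least $b_1/2$. For $t_0\le1/2$, the set $\{(1-t)y:y\in F',\ 0\le t\le t_0\}$ lies in the cell and has volume
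$$\frac{|v|}2\,\mathcal H^{k-1}(F')\int_0^{t_0}(1-t)^{k-1}dt\ \ge\ b_2t_0.$$

Let $x=(1-t)y$ be in this set, and put $z=2y-v$. Then $z\perp v$ and $2x-v=(1-t)z-tv$. Comparing the codewords $0$ and $v$ gives
$$G(x,K^O)\ge\big(v^{\mathrm T}K^O(2x-v)\big)_+\ge(1-t)(v^{\mathrm T}K^Oz)_+-t\,v^{\mathrm T}K^Ov.$$

Now let $O$ be Haar distributed on the orthogonal group. Put $a=\operatorname{tr}K/k$ and $m(K)=\frac12\mathbb E|e^{\mathrm T}Ke'|$, where $(e,e')$ is a uniformly random orthonormal pair. Since $(e,-e')$ has the same law,
$$\mathbb E_OG(x,K^O)\ge\tfrac12R_-\beta\,m(K)-4R_+^2\,ta.$$
Choose
$$t_0=\frac{m(K)}a\,\min\Big\{\frac{R_-\beta}{16R_+^2},\ \frac1{2k}\Big\}.$$
Then $t_0\le1/2$ because $m(K)\le ka$. The expected gain is at least $R_-\beta m(K)/4$ on a part of each cell of volume at least $b_2t_0$. Summing over the cells of one period,
$$L^{-k}\int_{[0,L)^k}\mathbb E_OG(x,K^O)\,dx\ge b_3\,\frac{m(K)^2}a.\tag{11}$$

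The function $m$ is a seminorm on symmetric matrices, and it vanishes exactly on the multiples of $\mathbf I$. Write the eigenvalues of $K$ as $a(1+\xi_i)$, so that $\sum\xi_i=0$. Equivalence of norms on traceless matrices gives $m(K)^2\ge b_4a^2\sum\xi_i^2$. We also have
$$a-(\det K)^{1/k}\le4a\sum_i\xi_i^2.$$
This is trivial if $\sum\xi_i^2\ge1/4$. Otherwise it follows from $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$.

So the right side of (11) is at least $b_5\big(a-(\det K)^{1/k}\big)$. Since $\int a\,d\pi=1$, its integral against $\pi$ is at least $b_5\Delta$.

### 5) Conclusion of the proof

Since $\int K^Od\pi=\mathbf I$, the first term of $G(x,K^O)$ integrates against $\pi$ to $\operatorname{dist}(x,C)^2$. Average (10) over $O$, and use (11) and (9):
$$q(\pi)\rho^{-r}+rq_k\rho\le(1+r)q_k-b_5\Delta+o(1).$$
Put $y=q(\pi)/q_k$. By the weighted arithmetic–geometric mean inequality, the left side is at least $(1+r)q_ky^\theta$. Letting $L\to\infty$ gives
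$$y^\theta\le1-c_k\Delta,\qquad c_k=\frac{b_5}{(1+r)q_k}.$$
In particular $y\le1$, so $y\le y^\theta$, and (3) follows.

Finally, (3) shows that the integrand of $\Lambda$ is at most that of $\Lambda^\circ$, with equality at a point where $h>0$ exactly when $\Delta_x=0$. Both integrals are finite, which proves the last assertion. ∎
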